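\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Partial maxima under dynamic correlations]
{Partial maxima of multivariate GARCH processes with dynamic correlations: a phase transition in the tail index}
\author{Claude}
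\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the squared returns of a covariance stationary multivariate GARCH(1,1) process with conditionally Gaussian innovations, strictly positive coefficient matrices and time-varying conditional correlations. Let $\alpha>1$ be the tail index under perfect correlation. If the correlations and innovations are jointly stationary and ergodic, we show, with no mixing assumption, that the partial maxima process divided by $n^{1/\alpha}$ converges in the weak $M_1$ topology to a constant multiple, possibly zero, of the extremal process of the perfectly correlated model. In Aielli's corrected DCC model the constant is positive if and only if a drift parameter $\gamma$ is positive. The tail index equals $\alpha$ throughout that region, although the correlation matrices are never singular. For $\gamma<0$ moments of some order above $\alpha$ are finite, and near the critical curve we find the moment index exactly. For Engle's DCC model we prove joint regular variation and functional convergence of maxima, with an index that is always larger than $\alpha$.
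\end{abstract}

\maketitle

\section{Introduction}

Which features of a stationary time series decide the size of its largest values? For an i.i.d.\ sequence only the marginal tail matters, and the limits of the partial maxima processes go back to Lamperti~\cite{La64}. Krizmani\'c~\cite{Kr17} proved a functional limit theorem for stationary random vectors under three hypotheses: joint regular variation, a mixing condition and an anticlustering condition. His last example is the squared multivariate GARCH process with constant conditional correlations \cite{Bo90,Je98}.

With constant correlations the volatilities solve a stochastic recurrence equation with i.i.d.\ coefficients, and Kesten's theory~\cite{Ke73} applies; see St\u{a}ric\u{a}~\cite{St99}, Fern\'andez and Muriel~\cite{FeMu09} and Matsui and Mikosch~\cite{MaMi16}. The recent results for GARCH models with diagonal coefficients \cite{MeWi22,Da21,DaMe25} also concern constant correlations. In applications, however, correlations are usually allowed to move, most often according to the dynamic conditional correlation (DCC) model of Engle~\cite{En02} or its corrected version (cDCC) due to Aielli~\cite{Ai13}. Stationarity of these models is studied in \cite{Ai13,FeMa17}. Tails of scalar recursions with Markov dependent coefficients were found by Roitershtein~\cite{Ro07} and Collamore~\cite{Co09}, under recurrence and minorization conditions. We know of no published result that gives the tails or the limits of maxima of a DCC process with volatility spillovers.

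We consider $d\ge2$ assets whose squared returns $X_t$ and conditional variances $H_{t-1}$ satisfy
\begin{equation}\label{e:model}
 X_t^k=H_{t-1}^k(z_t^k)^2\quad(k=1,\ldots,d),\qquad H_t=\omega+AX_t+BH_{t-1}.
\end{equation}
Given the past, $z_t$ is normal with mean zero, unit variances and a predictable correlation matrix $R_t$. All entries of $\omega$, $A$ and $B$ are positive, $A+B$ has spectral radius less than one, and the system is stationary and ergodic. Let $\alpha>1$ be the Kesten index of the \emph{perfectly correlated model}, in which $z_t^1=\dots=z_t^d$. We prove three results.

First, whatever the dynamics of $R_t$, at the scale $x^{-\alpha}$ the joint tails of $(X_t)$ are those of the perfectly correlated model up to one constant factor, which may be zero. If it is positive, all three hypotheses of \cite{Kr17} hold, although only ergodicity was assumed (Theorem~\ref{t:general}).

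Second, the cDCC model with parameters $a,b$ has a phase transition (Theorem~\ref{t:cdcc}). It is governed by
\[
 \gamma=\E[w(N)\log(aN^2+b)],
\]
where $N$ is standard normal and the weight $w$ depends only on $A$ and $B$. The factor above is positive exactly when $\gamma>0$. In this phase a burst of volatility drives the correlations to $\pm1$ so quickly that the tail index equals $\alpha$, and no longer depends on the parameters of the correlation equation. For $\gamma<0$ moments beyond $\alpha$ exist, and near $\gamma=0$ we determine the moment index. Both phases occur for every $A$ and $B$.

Third, Engle's model has no such phase. It has Pareto tails of an index $\beta>\alpha$, and its partial maxima converge under the normalization $n^{1/\beta}$ (Theorem~\ref{t:dcc}). Thus Aielli's correction, which was designed for the purposes of estimation, can change the order of magnitude of the maxima. We do not obtain exact tail asymptotics for the cDCC model when $\gamma\le0$.

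Section~\ref{s:prel} collects the background and a criterion for functional convergence. Section~\ref{s:general} treats arbitrary correlation dynamics. There we combine the idea of Goldie's implicit renewal theory~\cite{Go91} with a Lindeberg replacement of $z_t$ by a perfectly correlated vector. The key observation is that the replacement error is bounded by the loss in a Jensen inequality, and that stationarity makes this loss integrable. Sections~\ref{s:cdcc} and~\ref{s:dcc} deal with the two DCC models, and Section~\ref{s:ex} contains examples.

\section{Preliminaries}\label{s:prel}

For vectors and matrices, $|\cdot|$ is the sum of the absolute values of the entries. Squares, maxima and inequalities of vectors are taken componentwise. We put $[[0,y]]=\{x\in\R_+^d:x\le y\}$ and $\br z=1+|z^2|$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Regular variation and dependence conditions}

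We use joint regular variation with index $\beta$ in the following form: for every $m$, the measures $x^\beta\PP(x^{-1}(X_1,\ldots,X_m)\in\cdot\,)$ converge as $x\to\infty$ to a nonzero measure on $\R_+^{dm}\setminus\{0\}$, when tested on bounded continuous functions vanishing near $0$. Put $a_n=n^{1/\beta}$. In the next two conditions $r_n\to\infty$ and $r_n/n\to0$. Neither condition is affected by a constant factor in $a_n$ or by the choice of norm.

\begin{cond}\label{c:mix}
For every continuous $f\ge0$ with compact support in $[0,1]\times([0,\infty]^d\setminus\{0\})$,
\[
 \E\exp\Big\{-\sum_{i=1}^nf\Big(\frac in,\frac{X_i}{a_n}\Big)\Big\}
 -\prod_{k=1}^{\lfloor n/r_n\rfloor}\E\exp\Big\{-\sum_{i=1}^{r_n}f\Big(\frac{kr_n}n,\frac{X_i}{a_n}\Big)\Big\}\to0 .
\]
\end{cond}

\begin{cond}\label{c:ac}
For every $\epsilon>0$,
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\le|i|\le r_n}|X_i|>\epsilon a_n\,\Big|\,|X_0|>\epsilon a_n\Big)=0 .
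\]
\end{cond}

Let
\[
 M_n(t)=\bigvee_{i=1}^{\lfloor nt\rfloor}X_i,\qquad t\in[0,1].
\]
The weak $M_1$ topology on $D([0,1],\R_+^d)$ is the product of the Skorohod $M_1$ topologies of the coordinates. The extremal process $\widetilde M$ with exponent measure $\nu$ is the running maximum of a Poisson process with mean measure $dt\times\nu$, so that $\PP(\widetilde M(t)\le y)=\exp\{-t\nu([[0,y]]^c)\}$.

\begin{thm}[{\cite[Theorem 4.3]{Kr17}}]\label{t:K}
If a stationary $\R_+^d$--valued sequence is jointly regularly varying and satisfies Conditions~\ref{c:mix} and~\ref{c:ac} with the same $(r_n)$, then $a_n^{-1}M_n(\,\cdot\,)$ converges in distribution, in the weak $M_1$ topology, to an extremal process.
\end{thm}

The limit is not zero, since the extremal index of the norms is positive under these conditions \cite[Section 4]{BaSe09}.

\subsection{The model}

Let $T$ be an invertible, ergodic, measure preserving map of the probability space, and let $\F_t=T^{-t}\F_0$ be a filtration. The following is assumed throughout the paper.

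\begin{cond}\label{c:model}
$R_t=R_0\circ T^t$ is an $\F_{t-1}$--measurable $d\times d$ correlation matrix, $d\ge2$. The vector $z_t=z_0\circ T^t$ is $\F_t$--measurable and has law $\mathcal N(0,R_t)$ given $\F_{t-1}$. All entries of $\omega,A,B$ are positive, and the spectral radius of $A+B$ is less than one.
\end{cond}

Put $L(z)=A\diag(z^2)+B$, $\Pi_{i,t}=L(z_t)\cdots L(z_{i+1})$ and $\Pi_t=\Pi_{0,t}$. Since $\E[\Pi_t|\F_0]=(A+B)^t$, there is $\varrho<1$ such that
\begin{equation}\label{e:first}
 \E\big[|\Pi_t|\,\big|\,\F_0\big]\le C\varrho^t .
\end{equation}
Equation (\ref{e:model}) reads $H_t=\omega+L(z_t)H_{t-1}$, and its unique stationary solution is
\begin{equation}\label{e:series}
 H_t=\sum_{i\le t}\Pi_{i,t}\,\omega .
\end{equation}
We have $|X_t|\le C|H_t|$ and $|H_t|\ge c|H_{t-1}|$. Moreover, $X_0$ and $H_0$ have the same moment index
\[
 \alpha_X=\sup\{s:\E|X_0|^s<\infty\}=\sup\{s:\E|H_0|^s<\infty\}.
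\]

The entries in column $j$ of $L(z)$ are all comparable to $1+(z^j)^2$. Hence for some $c_0\in(0,1/d)$ the convex cone
\[
 \K=\{h\ne0:\ h^j\ge c_0|h|\ \text{for all } j\}
\]
contains $\omega$ and $L(z)h$ for all $z$ and all $h\in\R_+^d\setminus\{0\}$. In particular $H_t$ and $H_t-\omega$ lie in $\K$. For every nonnegative matrix $\Pi$,
\begin{equation}\label{e:cone}
 c_0|\Pi||h|\le|\Pi h|\le|\Pi||h|,\qquad h\in\K .
\end{equation}
Let $\Sigma=\{u\in\K:|u|=1\}$.

For fixed $m$, the variable $Z=\br{z_1}\cdots\br{z_m}$ has bounded conditional moments of all orders given $\F_0$. If $\PP(|H_0|>x)=O(x^{-\beta})$, Markov's inequality of order $\beta+1$ therefore gives
\begin{equation}\label{e:trunc}
 x^\beta\,\PP(Z|H_0|>\epsilon x,\ |H_0|\le\eta x)\le C_\epsilon\,\eta,\qquad \eta>0 .
\end{equation}

\begin{lem}\label{l:lower}
If $\beta>1$ and $\inf_n\E|\Pi_n|^\beta>0$, then $\liminf_{s\uparrow\beta}(\beta-s)\E|H_0|^s>0$. In particular $x^\beta\PP(|H_0|>x)$ does not tend to zero.
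\end{lem}

\begin{proof}
For $n\ge1$ we have $\E|\Pi_n|^{\beta+1}\le C^n$, so H\"older's inequality yields $\E|\Pi_n|^s\ge c\,C^{-n(\beta-s)}$ for $1\le s<\beta$. By (\ref{e:series}), (\ref{e:cone}) and superadditivity of $t\mapsto t^s$, we get $\E|H_0|^s\ge c\sum_n\E|\Pi_n|^s\ge c/(\beta-s)$.
\end{proof}

\subsection{A criterion for functional convergence}

Let $\mathcal L_m$ be the class of bounded Lipschitz functions on $\R_+^{dm}$ that vanish near $0$. For $F\in\mathcal L_m$ write $F_x=F(X_1/x,\ldots,X_m/x)$, and put $r=\lfloor\sqrt x\rfloor$. The use of conditional expectations in place of mixing is in the spirit of Durrett and Resnick~\cite{DuRe78}.

\begin{prop}\label{p:crit}
Let $\beta>1$ and $\PP(|H_0|>x)=O(x^{-\beta})$. Suppose there are measures $\Lambda_m$ on $\R_+^{dm}\setminus\{0\}$ such that, for all $m$ and $F\in\mathcal L_m$,
\begin{equation}\label{e:P}
 \frac{x^\beta}{r}\sum_{t=0}^{r-1}\E[F_x\circ T^t\,|\,\F_0]\to\Lambda_m(F)\qquad\text{in }L^1\text{ as }x\to\infty .
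\end{equation}
Then $n^{-1/\beta}M_n(\,\cdot\,)$ converges in distribution, in the weak $M_1$ topology, to the extremal process whose exponent measure gives $[[0,y]]^c$, $y\in(0,\infty)^d$, the mass
\begin{equation}\label{e:expm}
 \lim_{m\to\infty}\Lambda_m(x_1\not\le y,\ x_2\le y,\ldots,x_m\le y).
\end{equation}
If $\Lambda_1\ne0$, then $(X_t)$ is jointly regularly varying with index $\beta$, Conditions~\ref{c:mix} and~\ref{c:ac} hold with the same $(r_n)$, and the limit is not zero.
\end{prop}

\begin{proof}
Taking expectations in (\ref{e:P}) gives $x^\beta\E F_x\to\Lambda_m(F)$. If $\Lambda_1=0$, then $n\PP(|X_1|>\epsilon n^{1/\beta})\to0$ for every $\epsilon>0$, and the limit process is zero. Assume $\Lambda_1\neq0$. Then $(X_t)$ is jointly regularly varying and the $\Lambda_m$ are homogeneous. Approximation from above and below extends (\ref{e:P}) to bounded $\Lambda_m$--a.e.\ continuous $F$ vanishing near $0$.

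By (\ref{e:first}), $\E[|H_t|\,|\,\F_0]\le C\varrho^t|H_0|+C$. Markov's inequality and the tail bound give
\begin{equation}\label{e:ac}
 \sum_{t=m}^{r}\PP(|X_0|>\epsilon x,\,|X_t|>\epsilon x)
 \le\frac Cx\sum_{t=m}^r\E\big[\varrho^t|H_0|+1;\,|H_0|>cx\big]
 \le \frac{C(\varrho^m+x^{-1/2})}{x^{\beta}} .
\end{equation}
With $x=a_n$ and $r_n=r$, stationarity now yields Condition~\ref{c:ac}.

Let $g\colon\R_+^d\to[0,1]$ equal one near $0$, and be either continuous or the indicator of $[[0,y]]$. With $g_t=g(X_t/x)$,
\[
 1-\prod_{t=1}^rg_t=\sum_{t=1}^r(1-g_t)\prod_{t<i\le r}g_i .
\]
Replace the last product by the product over $t<i<t+m$. By (\ref{e:ac}), the error in $L^1$ is at most $Crx^{-\beta}(\varrho^m+x^{-1/2})+Cmx^{-\beta}$. Applying (\ref{e:P}) and then letting $m\to\infty$, we obtain for $x=a_n$
\begin{equation}\label{e:block}
 \frac nr\,\E\Big[1-\prod_{t=1}^rg_t\,\Big|\,\F_0\Big]\to
 \lim_{m\to\infty}\int(1-g(x_1))\prod_{i=2}^mg(x_i)\,d\Lambda_m\qquad\text{in }L^1 .
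\end{equation}
If $W_k\in[0,1]$ is $\F_{kr}$--measurable, successive conditioning shows that
\begin{equation}\label{e:tele}
 \Big|\E\prod_kW_k-\prod_k\E W_k\Big|\le\sum_k\E\big|\E[W_k|\F_{(k-1)r}]-\E W_k\big| .
\end{equation}

Take $f$ as in Condition~\ref{c:mix}. It is uniformly continuous in its first argument, and $n\PP(|X_0|>\epsilon a_n)$ is bounded. So we may drop the last incomplete block and replace $i/n$ by $kr/n$ in the $k$th block. For the same reason, (\ref{e:block}) holds for $g=e^{-f(u,\cdot)}$ uniformly in $u\in[0,1]$. Now (\ref{e:tele}) gives Condition~\ref{c:mix}, and Theorem~\ref{t:K} applies. Finally, (\ref{e:block}) and (\ref{e:tele}) with $g=1_{[[0,y]]}$ show that $-\log\PP(M_n(1)\le a_ny)$ tends to (\ref{e:expm}).
\end{proof}

\subsection{The perfectly correlated model}\label{ss:perfect}

Let $N,N_1,N_2,\ldots$ be i.i.d.\ standard normal variables, and put
\[
 L_*(N)=N^2A+B,\qquad \Pi_n^*=L_*(N_n)\cdots L_*(N_1).
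\]
For use in Section~\ref{s:cdcc} we carry along a weight $\psi(N)=aN^2+b$, where $a,b>0$. For $s>0$ and $\theta\in\R$ let
\begin{equation}\label{e:kappa}
 \kappa(s,\theta)=\lim_{n\to\infty}\Big(\E\Big[|\Pi^*_n|^s\prod_{t=1}^n\psi(N_t)^\theta\Big]\Big)^{1/n}.
\end{equation}
By (\ref{e:cone}) the expectations are submultiplicative, and supermultiplicative up to the factor $c_0^s$. So the convergence is locally uniform, and $\kappa$ is continuous in $(s,\theta,a,b)$ and log-convex in $(s,\theta)$. The number $\kappa(1,0)$ is the spectral radius of $A+B$, and $\kappa(s,0)\to\infty$ as $s\to\infty$. We define $\alpha$ as the unique number with
\[
 \alpha>1,\qquad\kappa(\alpha,0)=1 .
\]

Let $\mathcal E_s$ be the class of functions $g(h)=\int(y^Th)^s\pi(dy)$, where $\pi$ is a finite measure on $\{y\in\R_+^d:|y|=1\}$. Call $g$ normalized if $\pi$ is a probability measure. On $\K$, every $g\in\mathcal E_s$ satisfies $|\nabla^ig(h)|\le C|h|^{-i}g(h)$ for $i=1,2$, and a normalized $g$ satisfies $c_0^s|h|^s\le g(h)\le|h|^s$.

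We quote two results on i.i.d.\ products of positive matrices.

\smallskip
(K1) (\cite[Proposition 3.1]{BDGM14}, for the law of $N$ reweighted by $\psi^\theta$.) Consider the operator $g\mapsto\E[\psi(N)^\theta g(L_*(N)\,\cdot\,)]$ on continuous $s$--homogeneous functions on $\R_+^d$. Its eigenspace for the eigenvalue $\kappa(s,\theta)$ is spanned by a normalized $e_{s,\theta}\in\mathcal E_s$. It also has a probability eigenmeasure $\sigma_{s,\theta}$ on $\Sigma$ with this eigenvalue.

\smallskip
Write $e=e_{\alpha,0}$ and $\sigma=\sigma_{\alpha,0}$.

\smallskip
(K2) (Kesten's renewal theorem \cite{Ke73,Ke74}; see \cite[Section 7]{BDGM14}.) There is $c_*>0$ such that, for $h\in\K$ and continuous $f$ with compact support in $\R^d\setminus\{0\}$,
\[
 \lim_{x\to\infty}x^\alpha\sum_{n\ge0}\E f(\Pi_n^*h/x)=e(h)\mu(f),\qquad
 \mu(f)=c_*\int_\Sigma\int_0^\infty f(tu)\,\frac{dt}{t^{\alpha+1}}\,\sigma(du).
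\]
The hypotheses of this theorem hold because $L_*(N)\ge B$ is positive, has all moments, and has a spectral radius whose values fill a half-line.

\smallskip
For $h\in\K$, let $\QQ_h$ be the law of $(N_t)_{t\ge1}$ with density $e(\Pi_n^*h)/e(h)$ on the first $n$ coordinates. Let $\QQ$ be the mixture of the $\QQ_{u_0}$ with $u_0$ drawn from $e\,d\sigma/\sigma(e)$. Under $\QQ$ the directions $u_n=\Pi_n^*u_0/|\Pi_n^*u_0|$ and the $N_n$ form a stationary sequence. By (\ref{e:cone}), the laws of $(N_t)$ satisfy $c\,\QQ\le\QQ_h\le C\,\QQ$. Thus $\QQ(D\,|\,N_1,\ldots,N_n)\ge c\,\QQ(D)$ for every shift invariant event $D$, and L\'evy's zero-one law shows that $(N_t)$ is ergodic under $\QQ$. The density of $N_1$ under $\QQ$, relative to the standard normal law, is
\[
 w(z)=\frac1{\sigma(e)}\int_\Sigma e(L_*(z)u)\,\sigma(du).
\]
We define
\begin{equation}\label{e:gamma}
 \gamma=\E[w(N)\log\psi(N)] .
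\end{equation}

\begin{lem}\label{l:kappa}
The function $\kappa$ is differentiable in $\theta$, and $\partial_\theta\kappa(\alpha,0)=\gamma$. Moreover, $\log\kappa(\alpha,\theta)>\gamma\theta$ for $\theta>0$.
\end{lem}

\begin{proof}
Integrating the equation for $e_{s,\theta'}$ against $\sigma_{s,\theta}$ gives
\[
 (\kappa(s,\theta')-\kappa(s,\theta))\,\sigma_{s,\theta}(e_{s,\theta'})
 =\int\E\big[(\psi(N)^{\theta'}-\psi(N)^\theta)\,e_{s,\theta'}(L_*(N)u)\big]\sigma_{s,\theta}(du).
\]
The normalized elements of $\mathcal E_s$ form a compact set. By (K1), every limit point of $e_{s,\theta'}$ as $\theta'\to\theta$ is proportional to $e_{s,\theta}$. Dividing by $\theta'-\theta$, we get the first two claims.

The function $g=e_{\alpha,\theta}/e$ is bounded above and below on $\Sigma$. Under $\QQ$ the variable $\psi(N_1)^\theta g(u_1)/(\kappa(\alpha,\theta)g(u_0))$ has mean one. For $\theta>0$ it is unbounded, hence not constant. By Jensen's inequality its expected logarithm, which is $\gamma\theta-\log\kappa(\alpha,\theta)$, is negative.
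\end{proof}

\section{Functional convergence under arbitrary correlation dynamics}\label{s:general}

We measure the distance of a correlation matrix from perfect correlation by
\[
 \delta(R)=\max_{j,k}\,(1-R_{jk}^2).
\]
The argument rests on the fact that the two parts of the next lemma involve the same power of $\delta(R)$.

\begin{lem}\label{l:comp}
Let $s>1$, $h\in\K$ and $z\sim\mathcal N(0,R)$.
\begin{itemize}
\item[(i)] If $g$ is $C^2$ and $|\nabla^ig(y)|\le|y|^{s-i}$ for $y\in\K$ and $i=1,2$, then
\[
 \big|\E[g(L(z)h)\,|\,z^1]-g(L_*(z^1)h)\big|\le C\,\delta(R)\,|h|^s(1+|z^1|)^{C}.
\]
\item[(ii)] If $g\in\mathcal E_s$ is normalized, then
\[
 \E g(L(z)h)\le\E g(L_*(N)h)-c\,\delta(R)\,|h|^s .
\]
\end{itemize}
The constants do not depend on $g,h,R$, and are locally uniform in $s$.
\end{lem}

\begin{proof}
(i) Write $z^j=R_{1j}z^1+(1-R_{1j}^2)^{1/2}\varepsilon_j$, with $\varepsilon_j$ standard normal and independent of $z^1$. Then
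\begin{equation}\label{e:diff}
\begin{split}
 \E[(z^j)^2-(z^1)^2\,|\,z^1]&=(1-R_{1j}^2)(1-(z^1)^2),\\
 |(z^j)^2-(z^1)^2|&\le2\,\delta(R)^{1/2}((z^1)^2+\varepsilon_j^2).
\end{split}
\end{equation}
The vector $L(z)h-L_*(z^1)h$ is linear in these differences. The segment joining $L_*(z^1)h$ to $L(z)h$ lies in $\K$, and its points have norms between $c|h|$ and $C\br z|h|$. Apply Taylor's formula at $L_*(z^1)h$. The first line of (\ref{e:diff}) bounds the conditional mean of the linear term, and the second bounds the remainder.

(ii) It suffices to treat $g(h)=(y^Th)^s$. Put
\[
 p_j=\frac{(A^Ty)^jh^j}{y^TAh},\qquad\phi(t)=(t\,y^TAh+y^TBh)^s .
\]
Then $\sum_jp_j=1$ and $p_j\ge c$. Each $z^j$ is standard normal, so
\[
 \E g(L_*(N)h)-\E g(L(z)h)=\E\Big[\sum_jp_j\phi((z^j)^2)-\phi\Big(\sum_jp_j(z^j)^2\Big)\Big].
\]
The integrand is nonnegative by convexity. Since $\phi''\ge c_K|h|^s$ on $[0,K]$, on the event $\{\br z\le K\}$ it is at least $c_K'|h|^s((z^j)^2-(z^k)^2)^2$, for any $j,k$. Choose $j,k$ with $1-R_{jk}^2=\delta(R)$. The product $(z^j-z^k)(z^j+z^k)$ is distributed as $2\delta(R)^{1/2}N_1N_2$. Its square is therefore at least $\delta(R)$ with probability at least $p_0=\PP(2|N_1N_2|\ge1)$. It remains to fix $K$ such that $\PP(\br z>K)\le p_0/2$ for all $R$.
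\end{proof}

By Lemma~\ref{l:comp}(ii), $e(\Pi_nh)$ is a supermartingale. Together with (\ref{e:first}) and H\"older's inequality this gives
\begin{equation}\label{e:mom}
 \E\big[|\Pi_n|^s\,\big|\,\F_0\big]\le C\varrho^{\,n(\alpha-s)/(\alpha-1)},\qquad1\le s\le\alpha .
\end{equation}
Hence $\E|H_0|^s<\infty$ for $s<\alpha$. Define
\[
 I_t=e(H_t)-e(H_t-\omega),\qquad J_t=e(H_t)-\E[e(L(z_{t+1})H_t)\,|\,\F_t].
\]
Here $I_t$ is the gain in $e(H_t)$ due to the intercept, and $J_t$ is the loss due to imperfect correlation. We have $0\le I_t\le C|H_t|^{\alpha-1}$, so $I_t$ is integrable. Also $J_t\ge c\,\delta(R_{t+1})|H_t|^\alpha$.

\begin{lem}\label{l:loss}
We have $\E J_0\le\E I_0$. In particular $\E[\delta(R_1)|H_0|^\alpha]<\infty$.
\end{lem}

\begin{proof}
By the conditional Jensen inequality, for every $K>0$,
\begin{align*}
 \E[e(H_1)\wedge K]&\le\E[(e(H_0)-J_0)\wedge K]+\E I_1\\
 &\le\E[e(H_0)\wedge K]-\E[J_0;\,e(H_0)\le K]+\E I_1 .
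\end{align*}
Use stationarity and let $K\to\infty$.
\end{proof}

Let $\xi_t(h)=N_t^2\,\Pi^*_{t-1}h$, and define
\begin{align*}
 \mu_m&=\int\PP\big((\xi_1(h),\ldots,\xi_m(h))\in\cdot\,\big)\,\mu(dh),\\
 \nu([[0,y]]^c)&=\int\PP\big(\xi_1(h)\not\le y,\ \xi_t(h)\le y\text{ for all }t\ge2\big)\,\mu(dh).
\end{align*}
These objects depend only on $A$ and $B$.

\begin{thm}\label{t:general}
Assume Condition~\ref{c:model}, and put $\chi=\E I_0-\E J_0\in[0,\infty)$.
\begin{itemize}
\item[(i)] For every $m$, $x^\alpha\PP(x^{-1}(X_1,\ldots,X_m)\in\cdot\,)\to\chi\mu_m$ as $x\to\infty$.
\item[(ii)] The process $n^{-1/\alpha}M_n(\,\cdot\,)$ converges in distribution, in the weak $M_1$ topology, to the extremal process with exponent measure $\chi\nu$. If $\chi>0$, the limit is not zero, $(X_t)$ is jointly regularly varying with index $\alpha$, and Conditions~\ref{c:mix} and~\ref{c:ac} hold.
\item[(iii)] For every $\epsilon>0$, $x^\alpha\PP(|X_1|>x,\ \delta(R_1)>\epsilon)\to0$.
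\item[(iv)] $\chi>0$ if and only if $\inf_n\E|\Pi_n|^\alpha>0$.
\end{itemize}
\end{thm}

\begin{rem}
In the perfectly correlated model $J_0=0$ and $\chi>0$. So every model with $\chi>0$ has the same tail process as that model. By (iii), in every such model all squared correlations tend to one in probability, given an extreme return.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:general}]
\emph{Step 1. The potential of the perfectly correlated model.}
Let $h\in\K$, and let $\tau$ be the first $n\ge0$ with $|\Pi_n^*h|>x$. By (\ref{e:first}) and optional stopping for the martingale $e(\Pi_n^*h)$,
\begin{equation}\label{e:occ}
\begin{split}
 \sum_{n\ge0}\PP(|\Pi_n^*h|>x)&\le Cx^{-1}\E[|\Pi_\tau^*h|;\,\tau<\infty]\\
 &\le Cx^{-\alpha}\E[e(\Pi^*_\tau h);\,\tau<\infty]\le C(|h|/x)^\alpha .
\end{split}
\end{equation}
Let $f$ be a $C^2$ function supported in $\{\epsilon<|h|<1/\epsilon\}$, and put
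\[
 G_x(h)=x^\alpha\sum_{n\ge0}\E f(\Pi^*_nh/x).
\]
By (\ref{e:cone}), the derivatives of order $i\le2$ of $h\mapsto f(\Pi h/x)$ are bounded on $\K$ by $C|h|^{-i}1_{\{|\Pi h|>\epsilon x\}}$. So (\ref{e:occ}) gives, uniformly in $x$,
\begin{equation}\label{e:G}
 |\nabla^iG_x(h)|\le C|h|^{\alpha-i},\qquad h\in\K,\quad i=0,1,2 .
\end{equation}
By (\ref{e:first}) also $|G_x(h)|\le Cx^{\alpha-1}|h|$. Hence $|G_x(h)|\le Cx^{\alpha-s}|h|^s$ for $1\le s\le\alpha$. Taking $s<\alpha$ close to $\alpha$, we get
\begin{equation}\label{e:Gsmall}
 \E|G_x(H_0)|=o(\sqrt x).
\end{equation}

\emph{Step 2. The volatilities.}
Write $P_*g(h)=\E g(L_*(N)h)$. Since $x^\alpha f(\cdot/x)=G_x-P_*G_x$, we have
\begin{equation}\label{e:poisson}
 x^\alpha f(H_0/x)=G_x(H_0)-\E[G_x(H_1)|\F_0]+\Gamma_x,
\end{equation}
where
\[
 \Gamma_x=\E[G_x(H_1)-G_x(H_1-\omega)\,|\,\F_0]+\big(\E[G_x(L(z_1)H_0)\,|\,\F_0]-P_*G_x(H_0)\big).
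\]
By (\ref{e:G}) and Lemma~\ref{l:comp}(i),
\[
 |\Gamma_x|\le C\,\E[|H_1|^{\alpha-1}\,|\,\F_0]+C\delta(R_1)|H_0|^\alpha ,
\]
and this bound is integrable by Lemma~\ref{l:loss}. By (K2), $G_x\to\mu(f)e$ pointwise on $\K$. Dominated convergence gives $\Gamma_x\to\mu(f)(\E[I_1|\F_0]-J_0)$ almost surely and in $L^1$.

Now average the shifts of (\ref{e:poisson}) and condition on $\F_0$. The terms containing $G_x$ telescope, and are negligible by (\ref{e:Gsmall}). The mean ergodic theorem yields
\begin{equation}\label{e:PH}
 \frac{x^\alpha}r\sum_{t=0}^{r-1}\E[f(H_t/x)\,|\,\F_0]\to\chi\,\mu(f)\qquad\text{in }L^1 .
\end{equation}
Take $f\ge1_{\{1\le|h|\le2\}}$, take expectations and sum over dyadic annuli. This shows that $\PP(|H_0|>x)=O(x^{-\alpha})$.

Consequently (\ref{e:PH}) extends to every continuous $f$ with $|f(h)|\le C(1\wedge|h|^{\alpha+1})$. Indeed, the regions $|h|\le\eta$ and $|h|\ge1/\eta$ contribute $O(\eta)$ to both sides, and between them $f$ can be approximated uniformly by $C^2$ functions.

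\emph{Step 3. The returns.}
Let $F\in\mathcal L_m$. The function $f(h)=\E F(\xi_1(h),\ldots,\xi_m(h))$ belongs to the class just described. The variables $z_1^1,z_2^1,\ldots$ are i.i.d.\ standard normal and independent of $\F_0$, so we may take $N_t=z_t^1$. Then the variable
\[
 F_x^*=F(\xi_1(H_0)/x,\ldots,\xi_m(H_0)/x)
\]
satisfies $\E[F_x^*|\F_0]=f(H_0/x)$. We claim that
\begin{equation}\label{e:replace}
 x^\alpha\,\E|F_x-F_x^*|\to0 .
\end{equation}
Put $\Delta=\sum_{t\le m}\sum_j|(z_t^j)^2-(z_t^1)^2|$. For $t\le m$,
\[
 |X_t|+|\xi_t(H_0)|\le CZ|H_0|,\qquad|X_t-\xi_t(H_0)|\le CZ(1+\Delta|H_0|).
\]
By (\ref{e:trunc}) and the tail bound, the events $\{|H_0|\le\eta x\}$ and $\{|H_0|>x/\eta\}$ contribute $O(\eta)$ to (\ref{e:replace}). By the Cauchy--Schwarz inequality and (\ref{e:diff}), the remaining event contributes at most
\[
 C_\eta\,x^{-1}+C_\eta\Big(x^\alpha\sum_{t\le m}\E[\delta(R_t);\,|H_0|>\eta x]\Big)^{1/2}.
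\]
Since $|H_{t-1}|\ge c|H_0|$ for $t\le m$, stationarity and Lemma~\ref{l:loss} give
\begin{equation}\label{e:deltasmall}
 x^\alpha\E[\delta(R_t);\,|H_0|>\eta x]\le C_\eta\,\E[\delta(R_1)|H_0|^\alpha;\,|H_0|>c\eta x]\to0 .
\end{equation}
This proves (\ref{e:replace}). Together with (\ref{e:PH}) it gives (\ref{e:P}) with $\beta=\alpha$ and $\Lambda_m=\chi\mu_m$. Parts (i) and (ii) follow from Proposition~\ref{p:crit}. Part (iii) follows from (\ref{e:trunc}) and (\ref{e:deltasmall}).

\emph{Step 4. Positivity.}
By Step 2, $x^\alpha\PP(|H_0|>x)\to\chi\,\mu(|h|>1)$. So one implication in (iv) is Lemma~\ref{l:lower}.

For the other, suppose $\inf_n\E|\Pi_n|^\alpha=0$. As $\E e(\Pi_n\omega)$ is nonincreasing, $\E|\Pi_n|^\alpha\to0$. By (\ref{e:mom}) and dominated convergence, $d_n=\E[|H_0|^{\alpha-1}|\Pi_n|^\alpha]\to0$. For $1\le s<\alpha$ we have the telescoping sum
\begin{align*}
 |H_0|^s&=\sum_{n\ge0}\big(|\Pi_{-n,0}H_{-n}|^s-|\Pi_{-n,0}(H_{-n}-\omega)|^s\big)\\
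 &\le C\sum_{n\ge0}|H_{-n}|^{\alpha-1}|\Pi_{-n,0}|^s .
\end{align*}
Put $t=(\alpha-s)/(\alpha-1)$. H\"older's inequality and (\ref{e:first}) give $\E|H_0|^s\le C\sum_nd_n^{1-t}\varrho^{nt}$, which is $o(1/(\alpha-s))$ as $s\uparrow\alpha$. Therefore $\chi=0$.
\end{proof}

\section{Phase transition in the corrected DCC model}\label{s:cdcc}

Let $\Omega$ be a positive definite matrix with smallest eigenvalue $\lambda$. Let $\mathcal Q$ be the set of matrices $Q$ such that $Q-\Omega$ is positive semidefinite. For $Q\in\mathcal Q$ put
\[
 D(Q)=\diag(Q_{11}^{1/2},\ldots,Q_{dd}^{1/2}),\qquad R(Q)=D(Q)^{-1}QD(Q)^{-1}.
\]
Aielli's model is given by $R_t=R(Q_t)$, where
\begin{equation}\label{e:cdcc}
 Q_{t+1}=\Omega+aD(Q_t)z_tz_t^TD(Q_t)+bQ_t,\qquad a,b>0,\quad a+b<1 .
\end{equation}
This defines a Feller chain on $\mathcal Q$ whose expected trace stays bounded. It therefore has an invariant law, and hence an ergodic one. We consider any stationary ergodic solution with $Q_t$ measurable with respect to $\F_{t-1}$, so that Condition~\ref{c:model} holds.

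Write $q=Q_{11}$ and $q_t=(Q_t)_{11}$. Then $q_{t+1}=\Omega_{11}+\psi(z_t^1)q_t$, and $\E q_t<\infty$. The number $q(1-R_{12}^2)$ is the minimum of $v^TQv$ over $v=(1,v^2,0,\ldots,0)^T$, so it is at least $\lambda$. Hence
\begin{equation}\label{e:schur}
 \delta(R(Q))\ge\lambda/q .
\end{equation}

Let $\cP$ be the transition operator of the chain $(\Pi_nh,Q_{n+1})$. Thus $\cP W(h,Q)=\E W(L(z)h,Q')$, where $z\sim\mathcal N(0,R(Q))$ and $Q'$ is the successor of $Q$ in (\ref{e:cdcc}). We abbreviate $\delta=\delta(R(Q))$ and $q'=Q'_{11}$.

\begin{lem}\label{l:super}
There is $\theta_0\in(0,1)$ such that, for $s\in[\alpha,\alpha+1]$ and $\theta\in[0,\theta_0]$, the function $W(h,Q)=e_{s,\theta}(h)q^\theta$ satisfies
\[
 (\kappa(s,\theta)-C\delta)\,W\le\cP W\le\kappa(s,\theta)\,W\qquad\text{on }\K\times\mathcal Q.
\]
Consequently $\E[|\Pi_n|^sq_{n+1}^\theta]\le C\kappa(s,\theta)^n$. The number $\theta_0$ can be chosen locally uniformly in $(a,b)$.
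\end{lem}

\begin{proof}
By (\ref{e:schur}),
\[
 \psi(z^1)^\theta\le(q'/q)^\theta\le\psi(z^1)^\theta(1+C\theta\delta).
\]
Put $Y=e_{s,\theta}(L(z)h)-e_{s,\theta}(L_*(z^1)h)$. By (K1),
\[
 \E[\psi(z^1)^\theta e_{s,\theta}(L(z)h)]=\kappa(s,\theta)e_{s,\theta}(h)+\E Y+\E[(\psi(z^1)^\theta-1)Y].
\]
Lemma~\ref{l:comp} gives $-C\delta|h|^s\le\E Y\le-c\delta|h|^s$. Part (i) of that lemma bounds the last term in absolute value by $C\theta\delta|h|^s$. For small $\theta$ both errors of order $\theta\delta$ are absorbed by $-c\delta$.
\end{proof}

\begin{lem}\label{l:sub}
Let $s$ and $\theta$ be as in Lemma~\ref{l:super}. If $\kappa(s,\theta-\vartheta)<\kappa(s,\theta)$ for some $\vartheta\in(0,1]$, then
\[
 \E[|\Pi_n|^sq_{n+1}^\theta]\ge c\,\kappa(s,\theta)^n .
\]
\end{lem}

\begin{proof}
Write $\kappa=\kappa(s,\theta)$, $\tilde\kappa=\kappa(s,\theta-\vartheta)$ and $\tilde e=e_{s,\theta-\vartheta}$. Put $\delta_{jk}=1-R(Q)_{jk}^2$ and
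\[
 \Psi(Q)=\sum_{j\ne k}\delta_{jk}^\vartheta+K_1\sum_jQ_{jj}^{-\vartheta},\qquad
 \widetilde W(h,Q)=\tilde e(h)\,q^\theta\,\Psi(Q).
\]
Fix $\kappa_1\in(\tilde\kappa,\kappa)$. We first find $K_1$ and $\delta_0>0$ such that
\begin{equation}\label{e:lyap}
 \cP\widetilde W\le\kappa_1\widetilde W\qquad\text{whenever }\delta\le\delta_0 .
\end{equation}

For $j\ne k$, let $v$ have coordinates $v^j=1$ and $v^k=-Q_{jk}/Q_{kk}$, and zeros elsewhere. Then
\[
 v^TQv=Q_{jj}\delta_{jk},\qquad v^TD(Q)z=(Q_{jj}\delta_{jk})^{1/2}\varepsilon_{jk},
\]
where $\varepsilon_{jk}$ is standard normal and independent of $z^k$. By the minimum property used for (\ref{e:schur}),
\[
 Q'_{jj}\delta'_{jk}\le v^TQ'v\le Q_{jj}\delta_{jk}\,\psi(\varepsilon_{jk})+|\Omega|(1+Q_{jj}/Q_{kk}).
\]
Also $Q'_{jj}\ge\psi(z^j)Q_{jj}$. Therefore, with $C$ independent of $K_1$,
\[
 \Psi(Q')\le\sum_{j\ne k}\delta_{jk}^\vartheta\,\frac{\psi(\varepsilon_{jk})^\vartheta}{\psi(z^j)^\vartheta}
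 +\sum_jQ_{jj}^{-\vartheta}\big(K_1\psi(z^j)^{-\vartheta}+C\big).
\]
Multiply by $\tilde e(L(z)h)(q'/q)^\theta$ and take expectations. By (\ref{e:diff}), all $(z^i)^2$ differ from $(z^k)^2$ by $O(\delta^{1/2})$ in every $L^p$. By (\ref{e:schur}), $q'/q=\psi(z^1)+O(\delta)$. Hence, uniformly in $h$ and $Q$,
\[
 \E\Big[\tilde e(L(z)h)\Big(\frac{q'}q\Big)^{\theta}\frac{\psi(\varepsilon_{jk})^\vartheta}{\psi(z^j)^\vartheta}\Big]
 =\big(\tilde\kappa\,\E\psi(N)^\vartheta+O(\delta^{1/2})\big)\tilde e(h).
\]
The same formula holds with the factors $\psi(\varepsilon_{jk})^\vartheta$ and $\E\psi(N)^\vartheta$ deleted. Since $\E\psi(N)^\vartheta\le(a+b)^\vartheta<1$, we obtain
\[
 \cP\widetilde W\le(\tilde\kappa+C\delta^{1/2}+C/K_1)\widetilde W .
\]
This proves (\ref{e:lyap}).

Now put $U=(W-K_2\widetilde W)_+$, with $W$ as in Lemma~\ref{l:super}. Note that $\delta\le\Psi\le C\widetilde W/W$. If $K_2$ is large, then $U>0$ implies $\delta\le\delta_0$, and at such points
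\[
 \cP U\ge(\kappa-C\delta)W-K_2\kappa_1\widetilde W
 =\kappa U+K_2(\kappa-\kappa_1)\widetilde W-C\delta W\ge\kappa U .
\]
Thus $\cP U\ge\kappa U$ everywhere, and $\E W(\Pi_n\omega,Q_{n+1})\ge\kappa^n\,\E U(\omega,Q_1)$.

Given $Q_0$, the vector $z_0$ has a positive density on $\R^d$, and $\Psi(Q_1)\to0$ as $\min_j|z_0^j|\to\infty$. Hence $\E U(\omega,Q_1)>0$.
\end{proof}

\begin{thm}\label{t:cdcc}
Assume Condition~\ref{c:model} with the cDCC dynamics (\ref{e:cdcc}), and let $\gamma$ be given by (\ref{e:gamma}).
\begin{itemize}
\item[(i)] If $\gamma>0$, then $\chi>0$. Thus $(X_t)$ is jointly regularly varying with the index $\alpha$ and the tail process of the perfectly correlated model, and $n^{-1/\alpha}M_n(\,\cdot\,)$ converges in the weak $M_1$ topology to a nonzero extremal process.
\item[(ii)] If $\gamma\le0$, then $\chi=0$. If $\gamma<0$, then moreover $\alpha_X>\alpha$.
\item[(iii)] For fixed $\omega,A,B,\Omega$, the set $\{(a,b):\gamma=0\}$ has a neighborhood in which $\alpha_X$ is the unique $s>1$ satisfying
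\[
 \inf_{\theta\ge0}\kappa(s,\theta)=1 .
\]
In particular $\alpha_X=\alpha$ when $\gamma=0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{l:kappa}, $\kappa(\alpha,-\vartheta)<1$ for small $\vartheta>0$. Lemma~\ref{l:sub} with $s=\alpha$ and $\theta=0$ gives $\inf_n\E|\Pi_n|^\alpha>0$. Apply Theorem~\ref{t:general}.

(ii) Let $\gamma<0$. By Lemma~\ref{l:kappa} and continuity, $\kappa(s,\theta)<1$ for some $s\in(\alpha,\alpha+1]$ and $\theta\in(0,\theta_0]$. Since $q_{n+1}\ge\lambda$, Lemma~\ref{l:super} shows that $\E|\Pi_n|^s$ decays geometrically. So $\E|H_0|^s<\infty$, and in particular $\chi=0$.

Let $\gamma=0$. Define
\[
 S_n(h,q)=\E\bigg[e(\Pi_n^*h)\,\frac{q}{q+\Omega_{11}\sum_{i=1}^n(\psi(N_1)\cdots\psi(N_i))^{-1}}\bigg].
\]
Under $\QQ$ the sequence $\log\psi(N_t)$ is stationary and ergodic with mean zero. Sums of a stationary sequence that tend to $+\infty$ must grow at least linearly \cite{Ke75}. So, almost surely, its partial sums do not tend to $+\infty$. The series in the denominator therefore diverges $\QQ$--a.s., and hence $\QQ_h$--a.s. It follows that $S_n\to0$ pointwise.

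We have $S_n(\cdot,q)\in\mathcal E_\alpha$ and $S_n\le S_0=e$. With $q'=\Omega_{11}+\psi(N)q$,
\[
 S_{n+1}(h,q)=\E\big[(1-\Omega_{11}/q')\,S_n(L_*(N)h,q')\big].
\]
Apply Lemma~\ref{l:comp}(i), conditionally on $z^1$, to $S_n(\cdot,q')$. Using also (\ref{e:schur}), we get $\cP S_n\le S_{n+1}+C\delta|h|^\alpha$, with $C$ independent of $n$. Iteration gives
\[
 \E e(\Pi_{k+n}\omega)\le\E S_n(\Pi_k\omega,q_{k+1})+C\sum_{t\ge k}\E[\delta(R_{t+1})|\Pi_t\omega|^\alpha].
\]
By Lemma~\ref{l:comp}(ii), the terms of the last series are at most $C(\E e(\Pi_t\omega)-\E e(\Pi_{t+1}\omega))$, so it converges. Let $n\to\infty$ and then $k\to\infty$. We find $\E e(\Pi_n\omega)\to0$, and $\chi=0$ by Theorem~\ref{t:general}(iv).

(iii) Fix $(a_0,b_0)$ with $\gamma=0$. Decrease $\theta_0$ so that $\kappa(1,\theta)<1$ for $\theta\in[0,\theta_0]$ at this point. By Lemma~\ref{l:kappa}, there we also have $\kappa(\alpha,\theta)>1=\kappa(\alpha,0)$ for $\theta>0$. Log-convexity in $s$ then gives $\kappa(s,\theta)>1$ for $s>\alpha$ and $\theta\in[0,\theta_0]$. By continuity, there are $s_1\in(\alpha,\alpha+1]$ and a neighborhood of $(a_0,b_0)$ in which
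\[
 \kappa(s,\theta_0/2)>\kappa(s,0)\quad\text{for }s\in[\alpha,s_1],\qquad
 \min_{0\le\theta\le\theta_0}\kappa(s_1,\theta)>1 .
\]

Take $(a,b)$ in this neighborhood and $s\in[\alpha,s_1]$. Put $\phi=\log\kappa(s,\cdot)$, and let $\theta_s<\theta_0/2$ be its largest minimizer on $[0,\infty)$. We claim that
\begin{equation}\label{e:rate}
 n^{-1}\log\E|\Pi_n|^s\to\phi(\theta_s).
\end{equation}
The upper bound is Lemma~\ref{l:super}. For $\theta_s<\theta<\theta'\le\theta_0$, apply Lemma~\ref{l:sub} with $\vartheta=\theta-\theta_s$, then H\"older's inequality, and then Lemma~\ref{l:super}:
\[
 c\,\kappa(s,\theta)^n\le\E[|\Pi_n|^sq_{n+1}^\theta]\le(\E|\Pi_n|^s)^{1-\theta/\theta'}\big(C\kappa(s,\theta')^n\big)^{\theta/\theta'} .
\]
Letting $n\to\infty$ and then $\theta'\downarrow\theta$, we see that the lower limit in (\ref{e:rate}) is at least $\phi(\theta)-\theta\phi'(\theta)$. The function $\phi$ is convex and differentiable, and $\theta_s\phi'(\theta_s)=0$. Letting $\theta\downarrow\theta_s$ proves (\ref{e:rate}).

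The function $k(s)=\inf_{\theta\ge0}\kappa(s,\theta)$ is log-convex, with $k(1)<1$ and $k(\alpha)\le1<k(s_1)$. So $k(s)=1$ has a unique root in $(1,\infty)$, and this root lies in $[\alpha,s_1)$. By (\ref{e:rate}), (\ref{e:series}) and (\ref{e:mom}), $\E|H_0|^s$ is finite below the root and infinite above it.
\end{proof}

\section{Regular variation and partial maxima in Engle's DCC model}\label{s:dcc}

In Engle's model $R_t=R(Q_t)$, where now
\begin{equation}\label{e:dcc}
 Q_{t+1}=\Omega+az_tz_t^T+bQ_t,\qquad a>0,\quad0<b<1 .
\end{equation}
A stationary ergodic solution exists for the same reason as before, and $Q_t$ has all moments. Inequality (\ref{e:schur}) remains valid.

\begin{thm}\label{t:dcc}
Assume Condition~\ref{c:model} with the DCC dynamics (\ref{e:dcc}). Then there is $\beta>\alpha$ such that $x^\beta\PP(|X_0|>x)$ has a finite positive limit. The sequence $(X_t)$ is jointly regularly varying with index $\beta$ and satisfies Conditions~\ref{c:mix} and~\ref{c:ac}. The process $n^{-1/\beta}M_n(\,\cdot\,)$ converges in distribution, in the weak $M_1$ topology, to a nonzero extremal process.
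\end{thm}

The proof uses the standard spectral method for transfer operators, together with Mellin transforms as in de Calan et al.~\cite{CLNP85}. We quote three general results.

\smallskip
(H) (Hennion~\cite{He93}.) Let $P$ be a bounded operator on a Banach space. Suppose $P$ is also bounded for a weaker norm $\|\cdot\|_w$, in which the unit ball is precompact. If $\|P^ng\|\le t^n\|g\|+C\|g\|_w$ for some $n$, then the essential spectral radius of $P$ is at most $t$.

\smallskip
(N) (Krein--Rutman theorem, in Nussbaum's form \cite{Nu81}.) Suppose $P$ preserves a closed generating cone, and its spectral radius exceeds its essential spectral radius. Then the spectral radius is an eigenvalue, with an eigenvector in the cone and an eigenfunctional in the dual cone.

\smallskip
(W) (Wiener--Ikehara theorem \cite[Chapter III]{Ko04}.) Let $\pi$ be a finite measure on $[c,\infty)$, $c>0$. Suppose $\int t^s\pi(dt)$ converges for $\Re s<\beta$, and $\int t^s\pi(dt)-c'/(\beta-s)$ extends continuously to $\Re s=\beta$. Then $x^\beta\pi((x,\infty))\to c'/\beta$. This follows from the usual statement, applied to $y\mapsto\int_{\log t\le y}t^{\beta+1}\pi(dt)$, and integration by parts.

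\begin{proof}[Proof of Theorem~\ref{t:dcc}]
On the convex set $\mathbb Y=\Sigma\times\mathcal Q$ define
\[
 \Phi_z(u,Q)=\Big(\frac{L(z)u}{|L(z)u|},\ \Omega+azz^T+bQ\Big),\qquad
 P_sg(u,Q)=\E\big[|L(z)u|^sg(\Phi_z(u,Q))\big],
\]
where $z\sim\mathcal N(0,R(Q))$ and $s\in\mathbb C$. All $L(z)$ map the orthant into $\K$, so they contract Hilbert's projective metric uniformly \cite{Bi57}. Hence there is $\tau<1$ such that every composition of $n$ maps $\Phi_z$ has Lipschitz constant at most $C\tau^n$.

\emph{Step 1. The index.}
Since $|L(z)u|\ge c(z^1)^2$, there is $p_1>\alpha$ with $P_{p_1}1\ge2$. Let
\[
 C_0=\sup_R\E[(1+|L(z)|)^{p_1}(1+z^TR^{-1}z)]<\infty,
\]
the supremum being over nonsingular correlation matrices. Fix $K\ge1$ with $C_0b^K\le1/4$, and put $V(Q)=(1+|Q|)^K$. For the chain started at $Q_1=Q$,
\begin{equation}\label{e:V}
 V(Q_{n+1})\le2b^{nK}V(Q)+C_n\prod_{t\le n}\br{z_t}^K .
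\end{equation}
For real $p$ let $\ell(p)=\lim_n\|P_p^nV/V\|_\infty^{1/n}$. This function is finite and log-convex, with $\ell(0)=1$ and $\ell(p_1)\ge2$.

Lemma~\ref{l:comp}(ii) and (\ref{e:schur}) give $P_\alpha e\le(1-c/(1+|Q|))e$. By (\ref{e:V}), $P_\alpha(eV)\le e\,(V/2+C)$. Choose $K'$ so large that $C\le V/4+cK'/(1+|Q|)$ on $\mathcal Q$. Then
\[
 P_\alpha\big(e\,(K'+V)\big)\le e\,\big(K'+\tfrac34V\big)\le\Big(1-\frac1{4(K'+1)}\Big)e\,(K'+V).
\]
Thus $\ell(\alpha)<1$. There is a unique $\beta\in(\alpha,p_1)$ with $\ell(\beta)=1$, and $\ell<1$ on $(0,\beta)$. Since $\E V(Q_1)<\infty$, it follows from (\ref{e:series}) that $\E|H_0|^p<\infty$ for $p<\beta$.

\emph{Step 2. Quasi-compactness.}
Let $\mathbb B$ be the Banach space of locally Lipschitz functions on $\mathbb Y$ with
\[
 \|g\|=\sup\,(|g|+|\nabla g|)/V<\infty,
\]
where $|\nabla g|$ is the local Lipschitz constant. Its unit ball is precompact for the norm $\|g\|_w=\sup|g|/V^2$, and $P_s$ is bounded for this norm.

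Let $\varphi_Q$ be the density of $\mathcal N(0,R(Q))$. Up to a constant,
\[
 -2\log\varphi_Q(z)=\log\det Q-\sum_j\log Q_{jj}+(D(Q)z)^TQ^{-1}(D(Q)z).
\]
Differentiate, and use the boundedness of $Q^{-1}$ and $D(Q)^{-1}$ on $\mathcal Q$ together with $z^Tz\le d\,z^TR(Q)^{-1}z$. This gives
\begin{equation}\label{e:score}
 |\nabla_Q\log\varphi_Q(z)|\le C(1+z^TR(Q)^{-1}z).
\end{equation}

Write $P_s^ng(u,Q)$ as an integral against $\prod_t\varphi_{Q_t}(z_t)\,dz_t$, and differentiate with the $z_t$ held fixed. The derivative of $Q_t$ in $Q$ is $b^{t-1}$, and that of $\log|\Pi_nu|$ in $u$ is bounded. With $p=\Re s$ and $y_n=\Phi_{z_n}\circ\dots\circ\Phi_{z_1}(u,Q)$, we get
\[
 |P_s^ng|+|\nabla P_s^ng|\le C\tau^nP_p^n|\nabla g|
 +C_s\,\E\Big[|\Pi_nu|^p\,|g(y_n)|\prod_{t\le n}(1+z_t^TR_t^{-1}z_t)\Big].
\]
The case $n=1$, with powers of $\log|L(z)u|$ inserted, shows that $s\mapsto P_s$ is an entire family of bounded operators on $\mathbb B$.

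Let $0\le p\le p_1$. By (\ref{e:V}), the last expectation is at most $3\cdot4^{-n}V(Q)\|g\|$ when $|Q|$ exceeds a constant depending on $n$. For the remaining $Q$ it is at most $C_n\|g\|_w$. Therefore
\begin{equation}\label{e:DF}
 \|P_s^ng\|\le C_s\big(\tau^n\|P_p^nV/V\|_\infty+4^{-n}\big)\|g\|+C_{n,s}\|g\|_w .
\end{equation}
By (H), the essential spectral radius of $P_s$ is less than one for $0\le p\le\beta$. Every eigenvalue of $P_s$ has modulus at most $\ell(p)$, so $I-P_s$ is invertible for $0<p<\beta$. Since $V\in\mathbb B$, the spectral radius of $P_p$ is at least $\ell(p)$.

\emph{Step 3. Eigenvalues of modulus one.}
Let $p\in\{0,\beta\}$. By (N), there are a nonzero $v\ge0$ and a nonzero positive functional $\pi_p$ with $P_pv=v$ and $\pi_pP_p=\pi_p$. If $g_k$ is bounded in $\mathbb B$ and $\|g_k\|_w\to0$, then $\pi_p(g_k)=\pi_p(P_p^ng_k)\to0$ by (\ref{e:DF}). Cutting off in $Q$, we conclude that $\pi_p$ is a measure with $\pi_p(V)<\infty$.

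Since $z$ has a positive density, the support $\mathbb S$ of $\pi_p$ is invariant under every $\Phi_z$. So $\mathbb S$ contains the attracting fixed point $y_z=(u_z,Q_z)$ of $\Phi_z$. Here $|L(z)u_z|$ equals the spectral radius $\rho(z)$ of $L(z)$.

Suppose $P_sg=\zeta g$, with $\Re s=p$ and $|\zeta|=1$. Then $|g|\le P_p|g|$, and integration against $\pi_p$ gives equality on $\mathbb S$. If $g$ vanishes at one point of $\mathbb S$, it therefore vanishes at all images of that point under compositions of the $\Phi_z$. By contraction, for every $y\in\mathbb Y$,
\[
 |g(y)|\le P_p^n|g|(y)\le C_y\tau^nP_p^nV(y)\to0 .
\]
Thus a nonzero $g$ has no zeros on $\mathbb S$, and the eigenspace has dimension at most one. The same argument, applied to $v=P_pv$, shows that $v>0$ on all of $\mathbb Y$.

For nonzero $g$, equality in the triangle inequality at the point $y_z$, and continuity, force $\rho(z)^{i\Im s}=\zeta$ for every $z$. As $\rho$ is continuous and unbounded, $\Im s=0$ and $\zeta=1$. Finally $\pi_p(v)>0$, so the eigenvalue one of $P_p$ is algebraically simple. With the normalization $\pi_p(v)=1$, we have shown that for some $\tau_1<1$
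\begin{equation}\label{e:gap}
 \|P_p^ng-\pi_p(g)v\|\le C\tau_1^n\|g\|,\qquad p\in\{0,\beta\}.
\end{equation}
For $p=0$ the function $v$ is constant.

Near $s=\beta$ the leading eigenvalue of $P_s$ is analytic, and for real $s$ its modulus is $\ell(s)$. Its derivative at $\beta$ is not zero, because $\ell$ is log-convex and $\ell(\alpha)<1$. Hence $(I-P_s)^{-1}$ is holomorphic in a neighborhood of $\{0<\Re s\le\beta\}$, except for a simple pole at $\beta$. The residue is proportional to $g\mapsto\pi_\beta(g)v$.

\emph{Step 4. The tail of the volatilities.}
For $g\in\mathbb B$ put $g^{(s)}(h,Q)=|h|^sg(h/|h|,Q)$ and
\[
 \Xi_s(g)=\E\big[g^{(s)}(H_0,Q_1)-g^{(s)}(H_0-\omega,Q_1)\big].
\]
Since $|H_0-\omega|\ge c|H_0|$, the integrand is at most $C_s\|g\|\,|H_0|^{\Re s-1}V(Q_1)$. By H\"older's inequality, $\Xi_s$ is a holomorphic family of bounded functionals for $0<\Re s<\beta+1$. For $0<\Re s<\beta$, stationarity gives $\Xi_s(g)=\E[(g-P_sg)^{(s)}(H_0,Q_1)]$. Equivalently,
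\[
 \E\big[|H_0|^sg(H_0/|H_0|,Q_1)\big]=\Xi_s\big((I-P_s)^{-1}g\big).
\]
Apply (W) for bounded nonnegative $g\in\mathbb B$. There is $c_1\ge0$, independent of $g$, such that
\begin{equation}\label{e:HQ}
 x^\beta\,\E\big[g(H_0/|H_0|,Q_1);\,|H_0|>x\big]\to c_1\pi_\beta(g).
\end{equation}
By (\ref{e:gap}), $\E|\Pi_nu|^\beta\to\pi_\beta(1)\,\E v(u,Q_1)>0$. Lemma~\ref{l:lower} now shows that $c_1>0$.

\emph{Step 5. Verification of (\ref{e:P}).}
Let $F\in\mathcal L_m$. For $t\le m$, the vector $X_t$ differs from $\diag(z_t^2)\Pi_{t-1}H_0$ by at most $CZ$. By (\ref{e:trunc}),
\[
 x^\beta\,\E F_x=x^\beta\,\E f(H_0/x,Q_1)+o(1),
\]
where $f(h,Q)$ is the mean of $F((\diag(z_t^2)\Pi_{t-1}h)_{t\le m})$ for the chain started at $Q_1=Q$. The function $f$ is continuous, and $|f(h,Q)|\le C(1\wedge|h|^{\beta+1})$. So (\ref{e:HQ}) gives
\[
 x^\beta\,\E F_x\to\Lambda_m(F):=c_1\int_{\mathbb Y}\int_0^\infty f(tu,Q)\,\beta t^{-\beta-1}\,dt\,\pi_\beta(du,dQ),
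\]
and $\Lambda_1\ne0$.

Let $x\ge1$ and $k=\lfloor t/2\rfloor$. In $F_x\circ T^t$, replace $H_t$ by $\sum_{k<i\le t}\Pi_{i,t}\omega$. By (\ref{e:first}), the error in $L^1$ is at most $C\varrho^k$. The new variable is a bounded function of $z_{k+1},\ldots,z_{t+m}$. Its conditional expectation given $\F_k$ is a function of $Q_{k+1}$. By (\ref{e:score}) and $\sum_ib^i<\infty$, the norm of this function in $\mathbb B$ is bounded uniformly in $t$ and $x$. Using (\ref{e:gap}) with $p=0$, we obtain for some $\tau_2<1$
\[
 \E\big|\E[F_x\circ T^t|\F_0]-\E F_x\big|\le C\min(\tau_2^t,\,x^{-\beta}).
\]
The sum over $t$ is $O(x^{-\beta}\log x)=o(rx^{-\beta})$. Thus (\ref{e:P}) holds, and Proposition~\ref{p:crit} completes the proof.
\end{proof}

\section{Examples}\label{s:ex}

\begin{ex}[Both phases occur for all $A$ and $B$]
The weight $w(z)$ is strictly increasing in $z^2$ and has mean one, so $m_2=\E[w(N)N^2]>1$. Jensen's inequality and the bound $\log t\ge t-1-(t-1)^2/(2b)$, valid for $t\ge b$, give
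\begin{equation}\label{e:gb}
 am_2+b-1-\frac1{2b}\,\E\big[w(N)(aN^2+b-1)^2\big]\le\gamma\le\log(am_2+b).
\end{equation}
Hence $\gamma<0$ if $am_2+b<1$. On the other hand, for $b=1-a-a^2$ the lower bound is $a(m_2-1)+O(a^2)$, which is positive for small $a$. The sign of $\gamma$ does not depend on $\Omega$. In particular, the tail index of perfect correlation is attained even when $\Omega$ is diagonal.
\end{ex}

\begin{ex}[Equal column sums]
Suppose that every column of $A$ sums to $a_1$ and every column of $B$ sums to $b_1$, where $a_1+b_1<1$. The off-diagonal entries may be arbitrarily small. Then $|L_*(N)h|=(a_1N^2+b_1)|h|$, and everything is explicit:
\[
 \kappa(s,\theta)=\E[(a_1N^2+b_1)^s(aN^2+b)^\theta],\qquad
 \gamma=\E[(a_1N^2+b_1)^\alpha\log(aN^2+b)] .
\]

Take $a_1=0.1$ and $b_1=\sqrt{0.98}-0.1\approx0.890$. Then $\alpha=2$, and
\[
 m_2=1+12a_1^2+4a_1b_1\approx1.476,\qquad
 \E[w(N)N^4]=3+96a_1^2+24a_1b_1\approx6.096 .
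\]
By (\ref{e:gb}), $\gamma>0.005$ for $(a,b)=(0.04,0.95)$, while $\gamma<-0.005$ for $(a,b)=(0.01,0.98)$. Both pairs have the same persistence $a+b=0.99$.

In the cDCC model with the first pair, the returns have infinite fourth moments, and the maxima of their squares are of order $n^{1/2}$. With the second pair the fourth moments are finite. In Engle's model they are finite for both pairs, and the maxima of the squares are of order $n^{1/\beta}$ with $\beta>2$.
\end{ex}

\end{document}
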